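# A SHARP CONVERGENCE THRESHOLD OF THE TWO-STEP MODULUS-BASED AOR METHOD FOR DENSE RANDOM HORIZONTAL LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Wu gave a convergence condition for the two-step modulus-based accelerated overrelaxation (TMAOR) method that holds for every choice of the off-diagonal signs. We find the threshold for typical signs. Let $A,B$ have unit diagonals and independent, symmetrically distributed, sub-Gaussian off-diagonal pairs $(a_{ij},b_{ij})$ of size $O(n^{-1/2})$. Let $q$ be an independent standard Gaussian vector, and put $V_{ij}=\frac12\mathbb E(a_{ij}^2+b_{ij}^2)$ for $i\ne j$, $V_{ii}=0$. Take $\Omega=I$, $0<\alpha\le1$, $0\le\beta\le1$ and a deterministic initial vector with bounded components. If $\rho(V)$ is at most a constant less than one then, with probability tending to one, the problem has exactly one solution and the method converges to it at a linear rate independent of $n$. If $\rho(V)$ is at least a constant greater than one then, with probability tending to one, no fixed number of iterations makes the relative residual small, and for identically distributed Gaussian pairs every solution is unstable. The convergent range contains linear complementarity problems whose matrices have negative principal minors.

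**Keywords** Horizontal linear complementarity problem, TMAOR method, convergence, random matrix, sharp threshold.

**MSC(2010)** 65F10, 90C33, 60B20.

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem HLCP$(q,A,B)$ asks for $z,r\in\mathbb R^n$ with
$$Az-Br+q=0,\qquad z,r\ge0,\qquad z^Tr=0. \tag{1.1}$$
The case $B=I$ is the linear complementarity problem (LCP) [9].

Bai's modulus-based splitting methods [3] were carried over to (1.1) by Mezzadri and Galligani [18]. Zheng and Vong [21] introduced the two-step version and asked for better convergence theorems. Li and Wu [15] enlarged the parameter area of the TMAOR method and removed the hypothesis that $A$ and $B$ have matching signs. Related methods are surveyed in [13].

A condition on the moduli alone has to cover the worst signs. Moreover, the theorems of [15, 21] apply to every $q$, so they cannot reach beyond the matrices for which (1.1) is always uniquely solvable. For the LCP these are the $P$-matrices. This leaves open where the method stops working on a typical problem.

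We answer this question for matrices with independent, symmetrically distributed off-diagonal pairs of size $O(n^{-1/2})$ and a Gaussian vector $q$ (Assumption 2.1). The model allows arbitrary prescribed moduli of this size with random signs. The deciding quantity is the spectral radius of the matrix $V$ of mean squares. The following statements hold with probability tending to one, for unit diagonals, $\Omega=I$ and a deterministic initial vector with bounded components.

- If $\rho(V)\le\sigma^2<1$, then (1.1) has exactly one solution. The TMAOR method converges to it at a rate independent of $n$ whenever $0<\alpha<2/(1+\sigma)$ and $0\le\beta\le\max\{1,\alpha\}$ (Theorem 2.2).
- If $\rho(V)\ge\sigma^2>1$, then no fixed parameters and no fixed number of iterations give a small relative residual (Theorem 3.1). For identically distributed Gaussian pairs and $0<\alpha<2$, every solution is an unstable fixed point (Theorem 3.2).

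For example, let $B=I$ and let the off-diagonal entries of $A$ be $N(0,\tau^2/n)$. The $H_+$-matrix theory requires $\tau=O(n^{-1/2})$, positive definiteness ends at $\tau=1/\sqrt2$, and for $\tau>1$ the matrix $A$ has a negative principal minor. The threshold of the two-step Gauss–Seidel method is $\tau=\sqrt2$ (Corollary 3.1).

The closest earlier work concerns random Lotka–Volterra equilibria and neural networks. The value $\sqrt2$ was predicted for related models by non-rigorous mean-field arguments [6, 12]. The rigorous results on random LCPs in [1, 8] work within the positive definite range. They use other right-hand sides, which we do not treat. Fyodorov and Khoruzhenko [11] found a transition in the expected number of equilibria of a smooth Gaussian system.

Several of our tools have known sources. Counting by sign invariance goes back to [17, 20]. The moment estimate follows the method of [2, 10]. Lemma 2.8 is a simple form of state evolution, cf. [4], and the plan of joining a finite-time analysis to a local one appears in [7]. The main difficulty here is that the sign pattern of the solution depends on the matrices. We remove this dependence by a counting argument and then obtain existence by continuation.

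We close this section with notation and two lemmas. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\rho(\cdot)$ the spectral radius, and $x_\pm=(|x|\pm x)/2$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. "Fixed" means independent of $n$. The letters $C,c$ denote positive constants that depend only on the fixed parameters and may change from line to line.

**Lemma 1.1.** [14, 5] *If $X$ has independent centered entries, then*
$$\mathbb E\|X\|\le C\Big[\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}\Big]$$
*and $\operatorname{Var}\|X\|\le4\,\mathbb E\max_{i,j}X_{ij}^2$.*

The second bound follows from the Efron–Stein inequality. Indeed, if $u,v$ are leading singular vectors, then replacing $X_{ij}$ by $X'_{ij}$ lowers the norm by at most $|u_iv_j||X_{ij}-X'_{ij}|$.

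**Lemma 1.2.** [5] *If $\xi$ is a standard Gaussian vector and $f$ is $\Lambda$-Lipschitz, then $\mathbb P(|f(\xi)-\mathbb Ef(\xi)|>t)\le2\exp(-t^2/(2\Lambda^2))$.*

## 2. The TMAOR method

We first recall the method. Write $A=D_A-L_A-U_A=D_A-C_A$, with $D_A$ diagonal and $L_A,U_A$ strictly lower and upper triangular, and similarly for $B$. Let $\Omega$ be a positive diagonal matrix, let $\gamma>0$, and put
$$M_1=\tfrac1\alpha\big(D_A+D_B\Omega-\beta(L_A+L_B\Omega)\big),\qquad M_2=\tfrac1\alpha\big(D_A+D_B\Omega-\beta(U_A+U_B\Omega)\big).$$

**The TMAOR method** [21]. Obtain $x^{(k+1)}$ from $x^{(k)}$ by applying
$$x\mapsto x-M_l^{-1}\big((A+B\Omega)x+(A-B\Omega)|x|+\gamma q\big)$$
with $l=1$ and then with $l=2$. Set $z^{(k)}=\frac2\gamma x^{(k)}_+$ and $r^{(k)}=\frac2\gamma\Omega x^{(k)}_-$.

The choice $\alpha=\beta=1$ is the two-step Gauss–Seidel (TMGS) method.

**Theorem 2.1.** [15] *Suppose that $A,B$ are $H_+$-matrices, $\Omega\ge D_AD_B^{-1}$, $|C_B|\Omega\le|C_A|$ and $\beta\ge0$. If*
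$$0<\max\{\alpha,2\beta-\alpha\}\,\rho[(D_A+D_B\Omega)^{-1}(D_B\Omega+|C_A|)]<\min\{1,\alpha\},$$
*then the TMAOR method converges to the unique solution of (1.1) for every initial vector.*

We use the standard choice $\Omega=D_AD_B^{-1}$. After scaling the unknowns, we may assume $D_A=D_B=\Omega=I$ and $\gamma=2$. Put
$$P=I-\tfrac12(A+B),\qquad Q=\tfrac12(B-A),\qquad F(x)=x-Px-Q|x|+q.$$
Then $F(x)=Ax_+-Bx_-+q$, so the solutions of (1.1) correspond to the zeros of $F$.

Let $L,U$ be the strictly lower and upper triangular parts of $P$. Put $L_t=L$ for even $t$, $L_t=U$ for odd $t$, and $R_t=(I-\beta L_t)^{-1}$. The half-steps $x^t=x^{(t/2)}$ satisfy $x^{t+1}=x^t-\alpha R_tF(x^t)$. Equivalently,
$$x^{t+1}=(1-\alpha)x^t+\alpha p^t,\qquad p^t=\beta L_t(p^t-x^t)+Px^t+Q|x^t|-q. \tag{2.1}$$

The following assumption is in force for the rest of the paper.

**Assumption 2.1.** For a fixed $K$:

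1. $a_{ii}=b_{ii}=1$. The pairs $(a_{ij},b_{ij})$, $i\ne j$, are independent, each has the same law as its negative, and $\mathbb E\exp(n(a_{ij}^2+b_{ij}^2)/K^2)\le2$.
2. $q$ is a standard Gaussian vector independent of $(A,B)$.
3. $x^{(0)}$ is deterministic and $\|x^{(0)}\|_\infty\le K$.

The laws may depend on $i,j,n$, and $a_{ij}$ may be correlated with $b_{ij}$. Define $V_{ii}=0$ and
$$V_{ij}=\tfrac12\mathbb E(a_{ij}^2+b_{ij}^2)=\mathbb EP_{ij}^2+\mathbb EQ_{ij}^2\le K^2/n\qquad(i\neq j).$$
For $0<\alpha<2$ and $|1-\alpha|<\theta\le1$, let
$$\kappa_\theta=\frac{\alpha}{\theta-|1-\alpha|}\ge1,\qquad \mu_\theta=\max\{\kappa_\theta,\ |\beta|+|1-\beta|\kappa_\theta\}.$$

**Theorem 2.2.** *Under Assumption 2.1, fix $\sigma>0$, $0<\alpha<2$ and $\beta\in\mathbb R$, and suppose that*
$$\rho(V)\le\sigma^2,\qquad \sigma\mu_1<1. \tag{2.2}$$
*Fix $\theta\in(|1-\alpha|,1)$ with $\sigma\mu_\theta<1$. Then w.h.p. the HLCP$(q,A,B)$ has exactly one solution $(z^*,r^*)$, and the TMAOR method with $\Omega=I$ satisfies*
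$$\|z^{(k)}-z^*\|+\|r^{(k)}-r^*\|\le C\theta^{2k}\sqrt n\quad\text{for all }k\ge0,$$
*where $C$ depends only on $K,\sigma,\alpha,\beta,\theta$.*

The proof shows that every solution attracts a ball of radius proportional to $\sqrt n$, that exactly one solution exists, and that the iteration enters its ball.

### 2.1. Auxiliary estimates

Let $\mathcal X=(L,U,Q,q/\sqrt n)$, normed by the largest of the four norms. By the standard sub-Gaussian norm estimate [19, Theorem 4.4.5], $\|\mathcal X\|$ has bounded moments of every order, and $\|\mathcal X\|\le K_0$ w.h.p. for a constant $K_0$.

**Lemma 2.1.** (a) *If $\rho(V)\le\sigma^2$ and $\sigma_1>\sigma$ is fixed, then $(V^m)_{ij}\le C\sigma_1^{2m}/n$ for all $m\ge1$.*

(b) *For fixed $\beta$, w.h.p. $\|(\beta L)^m\|+\|(\beta U)^m\|\le C2^{-m}$ for all $m$. Thus w.h.p. $R_t$ is bounded and is approximated to any fixed accuracy by a fixed polynomial in $L_t$.*

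**Proof.** If $Y$ is block diagonal and $N$ is strictly block triangular, with $d$ block rows, then
$$\|(Y+N)^m\|\le\sum_{j<d}\binom mj\|Y\|^{m-j}\|N\|^j. \tag{2.3}$$

(a) The Schur form of $V$ has Frobenius norm at most $K^2$. Cut its index set greedily into at most $1+2K^4/\varepsilon^2$ intervals, so that the strictly triangular part of each diagonal block has Frobenius norm at most $\varepsilon$. Then $\|Y\|\le\sigma^2+\varepsilon$, and for small $\varepsilon$ (2.3) gives $\|V^m\|\le C\sigma_1^{2m}$. The rows and columns of $V$ have norm at most $K^2/\sqrt n$, so $(V^m)_{ij}\le K^4\|V^{m-2}\|/n$ for $m\ge2$.

(b) Use $d$ nearly equal blocks. By Lemma 1.1, the block diagonal parts of $L,U$ have norm $O(d^{-1/4})$ w.h.p. Take $d$ large and apply (2.3). □

**Lemma 2.2.** *Fix $d$ and $\varepsilon>0$. On an enlarged probability space there is an event $\mathcal E$, holding w.h.p., with the following property. If a real function $f$ is $(2+t)^d$-Lipschitz on the ball of radius $t$ for every $t$, then for large $n$, uniformly in $f$,*
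$$\mathbb P\big(\mathcal E,\ |f(\mathcal X)-\mathbb Ef(\mathcal X)|>\varepsilon\big)\le2\exp(-cn).$$

**Proof.** Compose $f$ with the radial retraction onto the ball of radius $K_0$. This changes the mean by $o(1)$ and changes nothing on that ball. So we may assume that $f$ is $C$-Lipschitz.

Given $\delta>0$, round $\sqrt n(a_{ij},b_{ij})$ to a fixed finite grid. Represent the result as a step function of a standard Gaussian variable $\xi_{ij}$, smooth the jumps, and subtract the mean. This gives a centered variable $\psi_{ij}(\xi_{ij})$ within $\delta$ of $\sqrt n(a_{ij},b_{ij})$ in $L^4$. The supremum and the Lipschitz constant of $\psi_{ij}$ are bounded in terms of $K,\delta$.

Do this independently for all pairs, and form $\mathcal X'$ from the new entries and $q$. By Lemma 1.1, $\|\mathcal X-\mathcal X'\|\le C\delta$ both in mean and w.h.p. Let $\mathcal E$ be this event intersected with $\{\|\mathcal X\|\le K_0\}$. The variable $f(\mathcal X')$ is an $O(n^{-1/2})$-Lipschitz function of $(\xi,q)$. Choose $\delta$ small and apply Lemma 1.2. □

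For every diagonal sign matrix $D$, the transformation
$$(P,Q,q)\mapsto(DPD,DQD,Dq) \tag{2.4}$$
preserves the law of the data. For $s\in\{\pm1\}^n$, write $S=\operatorname{diag}(s)$ and $J_s=P+QS$.

**Lemma 2.3.** *Let $M$ be a fixed noncommutative polynomial in $L,U,Q,QS$ without constant term, and fix $\varepsilon>0$. There is $\eta>0$ such that w.h.p. every submatrix of $M$ with at most $\eta n$ rows and columns has norm at most $\varepsilon$. The probability estimate is uniform in the deterministic vector $s$.*

**Proof.** By (2.4), $\mathbb EM$ is diagonal. A diagonal entry of a word of length $m$ is a sum over closed directed walks. A walk has nonzero mean only if each of its arcs is used at least twice, and then it has at most $m/2$ vertices. Hence $\|\mathbb EM\|=O(1/n)$.

Apply Lemma 2.2 to $u^TMv$, where $u,v$ run through $\frac14$-nets of the unit spheres of all coordinate subspaces of dimension $\lfloor\eta n\rfloor$. There are at most $\big(\binom n{\lfloor\eta n\rfloor}9^{\eta n}\big)^2$ pairs, which is less than $\exp(cn/2)$ for small $\eta$. The norm of each submatrix is at most twice the maximum over the nets. □

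### 2.2. The solution and its neighborhood

When $I-J_s$ is nonsingular, put $y_s=-(I-J_s)^{-1}q$. Since $q$ has a density, almost surely no $y_s$ has a zero component, and $q$ lies in the range of no singular $I-J_s$. The zeros of $F$ are then exactly the vectors $y_s$ with $\operatorname{sign}y_s=s$.

**Lemma 2.4.** *For each $s$, let $\mathcal B_s$ be an event invariant under all transformations (2.4). Then*
$$\mathbb E\,\#\{x:F(x)=0\text{ and }\mathcal B_{\operatorname{sign}x}\text{ occurs}\}\le2^{-n}\sum_s\mathbb P(\mathcal B_s).$$
*In particular, the expected number of solutions is at most one.*

**Proof.** The transformation (2.4) replaces $y_s$ by $Dy_s$. On the event that $\mathcal B_s$ occurs and $I-J_s$ is nonsingular, all $2^n$ values of $\operatorname{sign}y_s$ are therefore equally likely. Sum over $s$. □

So an invariant property holds w.h.p. at all solutions as soon as it holds w.h.p. for a uniform pattern $s$ *independent of the data*. For a diagonal matrix $S'$, let
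$$T_t(S')=I-\alpha R_t(I-P-QS').$$

**Lemma 2.5.** *Assume the hypotheses of Theorem 2.2, and let $s$ be uniform and independent of the data. There is $C$ such that, for every fixed $k$, w.h.p.*
$$\|T_{t+m-1}(S)\cdots T_t(S)\|\le Ck^4\theta^m\qquad(t\ge0,\ 1\le m\le k).$$

**Proof.** We treat products starting at time $0$. The other parity exchanges $L$ and $U$. Let $e^{t+1}=T_t(S)e^t$, and define $\pi^t$ by $e^{t+1}=(1-\alpha)e^t+\alpha\pi^t$. Then $\pi^t=\beta L_t\pi^t+(J_s-\beta L_t)e^t$ and
$$e^t=(1-\alpha)^te^0+\alpha\sum_{l<t}(1-\alpha)^{t-1-l}\pi^l. \tag{2.5}$$
Collect the numbers $\theta^{-t}\pi_i^t$, $0\le t<k$, into the $i$th block of $\hat\pi\in\mathbb R^{nk}$. Then $\hat\pi=Z\hat\pi+f$, where $\|f\|\le C\|e^0\|$ w.h.p. and $Z$ has the $k\times k$ blocks
$$Z_{ij}=P_{ij}\big[\beta\chi_{ij}+(I-\beta\chi_{ij})H\big]+Q_{ij}s_jH.$$
Here $H_{tl}=\alpha(1-\alpha)^{t-1-l}\theta^{l-t}$ for $l<t$, and $H_{tl}=0$ otherwise. The matrix $\chi_{ij}$ is diagonal. Its $t$th entry is $1$ if $(i,j)$ lies in the triangle of $L_t$, and $0$ otherwise.

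Both $H$ and the matrix in brackets have $\infty$-norm at most $\mu_\theta$. Let $u\in\mathbb R^k$ be independent of $(P_{ij},Q_{ij},s_j)$. Averaging over $s_j$ removes the cross term, and Minkowski's inequality gives
$$\max_t\mathbb E(Z_{ij}u)_t^2\le\mu_\theta^2V_{ij}\max_t\mathbb Eu_t^2.$$
Consequently, for distinct $j_1,\dots,j_l$,
$$\mathbb E\big(Z_{j_0j_1}\cdots Z_{j_{l-1}j_l}\big)_{tt'}^2\le\mu_\theta^{2l}V_{j_0j_1}\cdots V_{j_{l-1}j_l}. \tag{2.6}$$

Fix $\lambda\in(\sigma\mu_\theta,1)$. We claim that for each fixed $m$, w.h.p.
$$\|Z^m\|\le C(m+1)k^4\lambda^m, \tag{2.7}$$
with $C$ independent of $k,m$. Granting this, choose $m_0$ for which the right side is at most $\frac12$. Then $(I-Z)^{-1}=(I-Z^{m_0})^{-1}\sum_{m<m_0}Z^m$ has norm at most $Ck^4$, and (2.5) proves the lemma.

To prove (2.7), let $\ell=\lceil\log n\rceil$ and $N=m\ell$. Expand $\mathbb E\operatorname{tr}(Z^m(Z^m)^T)^\ell$ over closed walks made of $2\ell$ segments of length $m$. A step from $i$ to $j\neq i$ uses the arc $(i,j)$ in an odd segment and the arc $(j,i)$ in an even one. Given $s$, the blocks are independent and symmetric. So only walks using every arc an even number of times contribute. Such a walk has $v=N+1-d$ vertices, with $d\ge0$.

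*Step 1: the number of walks up to relabeling.* Call a step *new* if it reaches a new vertex, *closing* if it is the second use of an arc first used by a new step, and *free* otherwise. There are $2d$ free steps. Within a segment, a closing step cannot directly follow a new step. A segment without free steps thus has at most $m+1$ possible sequences of types. Altogether there are at most $(m+1)^{2\ell}(2\ell\,3^m)^{2d}$ sequences of types.

Call an arc *open* between its new step and its closing step. Call a closing step *ambiguous* if at least two open arcs meet its starting vertex. Consider the number of open arcs at a given vertex during successive visits. It starts at no more than one. It can increase only on a free arrival, and then by one, and it decreases after a closing departure. Hence there are at most $2d$ ambiguous steps.

The types, together with the destinations of the free and ambiguous steps, determine the walk up to relabeling. The number of classes is therefore at most
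$$(m+1)^{2\ell}(2\ell\,3^m)^{2d}(N+1)^{4d}. \tag{2.8}$$

*Step 2: the contribution of one class.* Call a vertex *regular* if it occurs exactly twice, neither time at the end of a segment. It then has one incoming and one outgoing arc, each used twice. Let $w$ be the number of irregular vertices. At most $2\ell$ of them occur at ends of segments, and the others occur at least three times. Since $2N-2v=2d-2$, we get $w\le4\ell+2d$.

Cut the walk at all occurrences of irregular vertices. The number of pieces is
$$2h=2N-2(v-w)=2(w+d-1)\le8\ell+6d.$$
Pieces of length at least two come in pairs. The two pieces of a pair run through the same directed path, whose arcs are used nowhere else.

Expand the block products at the cuts, which gives $k^{2h}$ terms, and condition on $s_j$ at the irregular vertices. Consider a pair of pieces of length $l\ge2$. By the Cauchy–Schwarz inequality, (2.6) and Lemma 2.1(a), its contribution summed over the interior labels is at most
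$$2\mu_\theta^{2l}(V^l)_{j_0j_l}\le C\lambda^{2l}/n.$$
The factor $2$ accounts for the conditioning on $s_{j_l}$.

An arc used by $b$ pieces of length one contributes at most $(C\sqrt{b/n})^b$. The sum of $b-2$ over these arcs is at most $2d$, so the factors $b^{b/2}$ with $b\ge4$ have product at most $(2N)^{2d}$. Summing over the at most $n^w$ labels of the irregular vertices, we bound the contribution of the class by
$$n^{w-h}(Ck)^{2h}\lambda^{2N}(2N)^{2d}\le n^{1-d}(Ck)^{8\ell+6d}\lambda^{2N}(2N)^{2d}.$$

Multiply by (2.8) and sum over $d$. The resulting geometric series has ratio $O(\ell^8/n)$, so for large $n$
$$\mathbb E\|Z^m\|^{2\ell}\le2n\big[(m+1)(Ck)^4\lambda^m\big]^{2\ell}.$$
Markov's inequality gives (2.7). □

**Lemma 2.6.** *Under the hypotheses of Theorem 2.2, there are constants $\varrho,C$ and an even $k$ with $\theta^k\le\frac12$ such that the following holds w.h.p. Every zero $x^*$ of $F$ satisfies $\|x^*\|\le C\sqrt n$, and the map $\Gamma$ formed by the first $k$ half-steps satisfies*
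$$\|\Gamma(x)-x^*\|\le\theta^k\|x-x^*\|\quad\text{whenever }\|x-x^*\|\le\varrho\sqrt n.$$

**Proof.** First let $s$ be uniform and independent of the data. We find $k,\eta,\delta$ such that w.h.p.:

1. $\|T_{k-1}(S_{k-1})\cdots T_0(S_0)\|\le\theta^k$ for all diagonal $S_t$ with entries in $[-1,1]$, each differing from $S$ in at most $\eta n$ places;
2. $y_s$ exists and $\|y_s\|\le C\sqrt n$;
3. at most $\eta n/2$ components of $y_s$ have modulus at most $\delta$.

For the first property, write $T_t(S_t)=T_t(S)+\alpha R_tQE_t$ with $E_t=S_t-S$, and expand the product. Apply Lemma 2.5 with a slightly smaller $\theta_1<\theta$. The terms with at most one factor $E_t$ have total norm at most $Ck^9\theta_1^k$. Fix $k$ so that this is at most $\theta^k/2$.

Every other term contains a factor
$$E_{t'}\big[T_{t'-1}(S)\cdots T_{t+1}(S)R_tQ\big]E_t.$$
By Lemma 2.1(b), the bracket is arbitrarily close to a fixed polynomial without constant term. By Lemma 2.3, we can choose $\eta$ so that these terms also have total norm at most $\theta^k/2$.

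For the second property, note that $\sigma<1$. Lemma 2.5 with $(\alpha,\beta)=(1,0)$ gives $\|J_s^m\|\le\frac12$ for a fixed $m$, so $\|(I-J_s)^{-1}\|\le C$.

For the third, condition on $s$ and the matrices. Since $\|I-J_s\|\le C$, the Gaussian vector $y_s$ has covariance at least $c^2I$. It is thus distributed as $c\xi$ plus an independent vector, with $\xi$ standard Gaussian. The number of its components in $[-\delta,\delta]$ is dominated by a binomial variable with parameters $n$ and $\delta/c$. Take $\delta$ small.

The three properties are invariant under (2.4). By Lemma 2.4, w.h.p. they hold for $s=\operatorname{sign}x^*$ at every zero $x^*$.

Each half-step fixes $x^*$ and is w.h.p. $\Lambda$-Lipschitz for a constant $\Lambda\ge1$. Along a trajectory starting in the ball, write $|x^t|-|x^*|=S_t(x^t-x^*)$, so that $x^{t+1}-x^*=T_t(S_t)(x^t-x^*)$. We may take $(S_t)_{ii}=s_i$ unless $|x_i^*|\le\delta$ or $|x_i^t-x_i^*|\ge\delta$. For $t<k$ there are at most $\eta n/2+\Lambda^{2k}\varrho^2n/\delta^2$ such indices. For small $\varrho$, the first property applies. □

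Call a random vector *elementary* if it is obtained from $q$ and $x^{(0)}$ by a fixed finite sequence of operations of two kinds: multiplication by $L$, $U$ or $Q$, and componentwise application of a fixed Lipschitz function of several variables. Call $v$ *approximable* if for every $\varepsilon>0$ some elementary vector is within $\varepsilon\sqrt n$ of $v$ w.h.p. By Lemma 2.1(b), $x^t$ and $p^t$ are approximable for each fixed $t$.

**Lemma 2.7.** *If $\rho(V)\le\sigma^2<1$, then w.h.p. $F$ has exactly one zero, and this zero is approximable.*

**Proof.** For $0\le\tau\le1$, let $F_\tau(x)=x-\tau(Px+Q|x|)+q$. Lemma 2.6 with $(\alpha,\beta)=(1,0)$ applies to each $F_\tau$, with the same constants. In this case a half-step is $x\mapsto x-F_\tau(x)$.

Let $x_\tau$ be a zero of $F_\tau$. On the ball of radius $\varrho\sqrt n/2$ around it,
$$\tfrac12\|x-x_\tau\|\le\|x-\Gamma(x)\|\le C\|F_\tau(x)\|.$$
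So $x_\tau$ is the only zero in this ball, and $\|F_\tau\|\ge c\sqrt n$ on the boundary. Near $x_\tau$ the map is affine and nonsingular, so its Brouwer degree on the ball is $\pm1$. Also $\|F_{\tau'}-F_\tau\|\le C|\tau'-\tau|\sqrt n$ on the ball. Hence there is a fixed integer $m$ such that $F_{\tau+1/m}$ has a zero in it.

Starting from $x_0=-q$, we obtain w.h.p. a zero for each $\tau=0,1/m,\dots,1$. If $N_\tau$ is the number of zeros, then Lemma 2.4 gives
$$\mathbb P(N_\tau\ge2)\le\mathbb EN_\tau-\mathbb P(N_\tau\ge1)\to0.$$

Finally, an elementary vector within $\varrho\sqrt n/2$ of $x_\tau$ lies within $\varrho\sqrt n$ of $x_{\tau+1/m}$. A fixed number of half-steps for $F_{\tau+1/m}$ brings it within $\varepsilon\sqrt n$ of that zero. Approximability follows by induction. □

### 2.3. The initial iterations

Call an elementary vector *odd* if it is a fixed linear combination of $q$ and products $Xv$, where $X\in\{L,U,Q\}$ and $v$ is elementary. The next lemma needs no hypothesis on $\rho(V)$.

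**Lemma 2.8.** (a) *The components of an elementary vector $v$ have uniformly bounded moments of every order, and $\|v\|/\sqrt n-(\mathbb E\|v\|^2/n)^{1/2}\to0$ in probability.*

(b) *Let $u,u',y,y'$ be odd, let $w=|y|-|y'|$, and fix $b\in\mathbb R$. Uniformly in $i$,*
$$\mathbb E(Lu+Uu'+Qw+bq)_i^2=b^2+\sum_{j<i}\mathbb EP_{ij}^2\,\mathbb Eu_j^2+\sum_{j>i}\mathbb EP_{ij}^2\,\mathbb E(u'_j)^2+\sum_j\mathbb EQ_{ij}^2\,\mathbb Ew_j^2+o(1).$$

**Proof.** List all products that occur, in order, as $h^m=X_mv^m$, $1\le m\le d$. Take any index $i=i(n)$. For $\xi\in\mathbb R^d$, run the construction on the components $j\ne i$, with $v_i^m$ replaced by $\xi_m$ in the $m$th product. Denote the resulting vectors by $v^m(\xi)\in\mathbb R^{n-1}$.

These vectors are independent of $q_i$ and of the $i$th rows of $P,Q$. They are Lipschitz in $\xi$, with constants bounded by a polynomial in $\|\mathcal X\|$. The true vectors correspond to $\xi^*=(v_i^m)_m$. If $X_{m,i}$ denotes the $i$th row of $X_m$ without its zero diagonal entry, then
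$$h_i^m=X_{m,i}v^m(0)+\Delta_m(\xi^*),\qquad \Delta_m(\xi)=X_{m,i}\big(v^m(\xi)-v^m(0)\big).$$

The first term is conditionally sub-Gaussian with scale $C\|v^m(0)\|/\sqrt n$, so it has bounded moments. The second is bounded by a polynomial in $\|\mathcal X\|$ times $\max_{l<m}|\xi_l^*|$. Induction on $m$ gives the moment bounds. The rest of (a) follows from these bounds and Lemma 2.2.

For fixed $\xi$, independence gives $\mathbb E\Delta_m(\xi)^2=O(1/n)$. The Lipschitz constant of $\Delta_m$ is bounded in probability, so $\Delta_m\to0$ in probability, uniformly on compact sets. Since $\xi^*$ is bounded in probability, $\Delta_m(\xi^*)\to0$ in probability, and hence in $L^2$.

The vector formed by $q_i$ and the numbers $X_{m,i}v^m(0)$ has the same law as its negative, because the $i$th rows and $q_i$ may be negated together. Now $u_i$ is a linear function and $w_i$ an even Lipschitz function of $(q_i,h_i^1,\dots,h_i^d)$. Thus $\mathbb Eu_iw_i=o(1)$ uniformly in $i$, and the same holds for $u'$.

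To compute the second moment in (b), replace $u,u',w$ by their versions at $\xi=0$, use independence, and then restore the true vectors. The last replacement costs $o(1)$: the vectors change by $O(1)$ in mean square, their norms are $O(\sqrt n)$, and the weights are $O(1/n)$. The cross terms $2\,\mathbb E(P_{ij}Q_{ij})\,\mathbb E(u_jw_j)$, and their analogues for $u'$, sum to $o(1)$. □

**Proof of Theorem 2.2.** Lemma 2.7 gives the unique zero $x^*$. Fix an even $T$. The constants below do not depend on $T$.

By (2.1) and $x^*=Px^*+Q|x^*|-q$, there are odd vectors $\tilde p^t$ $(t<T)$ and $\tilde x$ within $\theta^T\sqrt n$ of $p^t$ and $x^*$ w.h.p. Define the odd vectors
$$y^0=0,\quad y^{t+1}=(1-\alpha)y^t+\alpha\tilde p^t,\quad \pi^t=\tilde p^t-\tilde x,\quad e^t=y^t-\tilde x.$$
Then (2.5) holds with $e^0=-\tilde x$, and w.h.p. $\|x^t-y^t\|\le C\theta^t\sqrt n$ for $t\le T$. Subtracting the equation for $x^*$ from (2.1), we obtain
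$$\pi^t=L_t\big(\beta\pi^t+(1-\beta)e^t\big)+(P-L_t)e^t+Q(|y^t|-|\tilde x|)+f^t, \tag{2.9}$$
where $f^t$ is elementary and $\|f^t\|\le C\theta^t\sqrt n$ w.h.p.

Put
$$N_i=\max_{t<T}\theta^{-2t}\mathbb E(\pi_i^t)^2,\qquad Y_i=\mathbb E\tilde x_i^2,\qquad G_i=\sum_{t<T}\theta^{-2t}\mathbb E(f_i^t)^2.$$
By Lemmas 2.6 and 2.8(a), $\sum_i(Y_i+G_i)\le CTn$ for large $n$. By (2.5),
$$\big(\mathbb E(e_j^t)^2\big)^{1/2}\le\theta^t\big(\kappa_\theta\sqrt{N_j}+\sqrt{Y_j}\big)\qquad(t\le T). \tag{2.10}$$
So the $j$th component of each of the three vectors multiplied by a matrix in (2.9) has $L^2$-norm at most $\theta^t\mu_\theta(\sqrt{N_j}+\sqrt{Y_j})$.

Choose $\mu>\mu_\theta$ with $\mu\sigma<1$. Lemma 2.8(b) and the inequality $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$ give, for large $n$,
$$N_i\le\mu^2(VN)_i+C\big((VY)_i+G_i+1\big).$$
By Lemma 2.1(a), the nonnegative matrix $(I-\mu^2V)^{-1}$ has bounded column sums. Therefore $\sum_iN_i\le CTn$. From (2.10) and Lemma 2.8(a) we conclude that w.h.p.
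$$\|x^T-x^*\|\le C\sqrt T\,\theta^T\sqrt n.$$

Fix $T$ so that the right side is at most $\varrho\sqrt n$. Lemma 2.6 then applies repeatedly. Since the half-steps are $\Lambda$-Lipschitz and fix $x^*$, it follows that $\|x^t-x^*\|\le C\theta^t\sqrt n$ for all $t$. The maps $x\mapsto x_\pm$ are nonexpansive, which completes the proof. □

**Remark 2.1.** For $0\le\beta\le\max\{1,\alpha\}$ we have $\mu_1=\kappa_1$, and (2.2) becomes
$$\rho(V)\le\sigma^2<1,\qquad 0<\alpha<\frac2{1+\sigma}. \tag{2.11}$$
For $\Omega=I$ and $0\le\beta\le\alpha$, Theorem 2.1 gives the same range of $\alpha$ with $\rho(|C_A|)$ in place of $\sigma$. If $|a_{ij}|=\tau/\sqrt n\ge|b_{ij}|$ for $i\ne j$, then $\rho(|C_A|)\sim\tau\sqrt n$, whereas one may take $\sigma\le\tau$. Typical signs thus allow entries larger by a factor of order $\sqrt n$. No entrywise comparison of $B$ with $A$ is needed. On the other hand, Theorem 2.1 covers all signs, right-hand sides and initial vectors, which Theorem 2.2 does not.

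## 3. The sharpness of the convergence condition

We first show that the bound $1$ on $\rho(V)$ cannot be raised for any variance profile or any fixed parameters.

**Theorem 3.1.** *Under Assumption 2.1, let $\rho(V)\ge\sigma^2>1$ with $\sigma$ fixed. There is $c=c(K,\sigma)>0$ such that, for all fixed $\alpha>0$, $\beta\in\mathbb R$ and $k$, the TMAOR method with $\Omega=I$ satisfies w.h.p.*
$$\|Az^{(k)}-Br^{(k)}+q\|\ge c\sqrt n.$$

**Proof.** Since $x^{(k)}$ is approximable and $F$ is w.h.p. $C$-Lipschitz, it suffices to bound $\|F(x)\|$ from below for elementary $x$. The vector $y=x-F(x)$ is odd, and $\|F(y)\|\le C\|F(x)\|$ w.h.p.

Put $Y_i=\mathbb Ey_i^2$. Applying Lemma 2.8(b) to $y-F(y)=Py+Q|y|-q$ gives
$$1+(VY)_i+o(1)=\mathbb E\big(y_i-F(y)_i\big)^2\le\sigma^2Y_i+\frac{\sigma^2}{\sigma^2-1}\mathbb EF(y)_i^2.$$
Let $v\ge0$ be a left Perron vector of $V$ with $\sum_iv_i=n$. Then $v_j=(v^TV)_j/\rho(V)\le K^2$. Multiply the inequality by $v_i$ and sum. Since $v^TVY\ge\sigma^2v^TY$, we get $\mathbb E\|F(y)\|^2\ge cn$. Lemma 2.8(a) completes the proof. □

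In the Gaussian case we can also treat arbitrarily long runs. Near a zero $x^*$ with pattern $s$, one full iteration is affine with linear part $\mathcal T_s=T_1(S)T_0(S)$. We call the solution *unstable* if $\rho(\mathcal T_s)>1$. We need a determinant estimate.

**Lemma 3.1.** *Let the $n\times n$ matrix $X$ have zero diagonal and independent off-diagonal entries $X_{ij}\sim N(0,v_j/n)$, where the $v_j\ge0$ lie in a fixed finite set. Then $|\det(I-X)|\ge n^{-C}$ w.h.p. If $\sum_jv_j\ge(1+\delta)n$ for a fixed $\delta>0$, then $|\det(I-X)|\ge\exp(cn)$ w.h.p.*

**Proof.** Deleting the rows and columns with $v_j=0$ does not change the determinant. So let $X$ have order $m\le n$, with all $v_j\ge c$.

Let $\nu$ be a unit vector orthogonal to all rows of $I-X$ except the $i$th, chosen as a function of those rows. Its product with the $i$th row is conditionally Gaussian, with mean $\nu_i$ and variance at least $c(1-\nu_i^2)/n$. Considering $\nu_i^2\le\frac12$ and $\nu_i^2>\frac12$ separately, we see that this product has modulus at most $n^{-4}$ with probability $O(n^{-7/2})$. Hence
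$$\mathbb P\big(\|(I-X)^{-1}\|>n^5\big)=O(n^{-2}). \tag{3.1}$$

Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$. Outside the event in (3.1),
$$|\det(I-X)|^{-1}\le2\int_{\|x\|\le n^6}\varphi((I-X)x)\,dx.$$
Put $w=1+\sum_jv_jx_j^2/n$ and $w_i=w-v_ix_i^2/n$. Since $\prod_i(w_i/w)\ge1/w$,
$$\mathbb E\varphi((I-X)x)=\prod_i\frac{\exp(-x_i^2/(2w_i))}{\sqrt{2\pi w_i}}\le w^{(1-m)/2}\varphi(x/\sqrt w).$$
The substitution $y=x/\sqrt w$ is injective, has Jacobian $w^{-m/2-1}$, and takes values in $\{\sum_jv_jy_j^2<n\}$. So the mean of the integral is at most $n^C\,\mathbb P(\sum_jv_j\xi_j^2<n)$, with $\xi$ standard Gaussian. This probability is exponentially small under the second hypothesis. Markov's inequality gives both assertions. □

**Theorem 3.2.** *In Assumption 2.1, let all pairs $\sqrt n(a_{ij},b_{ij})$, $i\ne j$, have one fixed centered Gaussian law. Put $\sigma_P^2=n\mathbb EP_{12}^2$ and $\sigma_Q^2=n\mathbb EQ_{12}^2$. Fix $0<\alpha<2$ and $\beta\in\mathbb R$, and suppose that*
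$$\sigma_P^2+\sigma_Q^2>1\qquad\text{or}\qquad(\alpha-\beta)^2\sigma_P^2+\alpha^2\sigma_Q^2>(2-\alpha)^2. \tag{3.2}$$
*Then w.h.p. every solution of (1.1) is unstable for the TMAOR method with $\Omega=I$. If moreover $\alpha\ne1$, or the Gaussian law is nondegenerate, then w.h.p. the initial vectors from which the method converges to a solution form a set of Lebesgue measure zero.*

**Proof.** By Lemma 2.4, it suffices to prove $\rho(\mathcal T_s)>1$ w.h.p. for an independent uniform $s$. Direct multiplication gives
$$I-\mathcal T_s=\alpha R_1\big[(2-\alpha)I+\alpha J_s-\beta P\big]R_0(I-J_s),$$
and $\det R_0=\det R_1=1$.

Given $s$, both $J_s$ and $(\beta P-\alpha J_s)/(2-\alpha)$ have the form in Lemma 3.1. Their averages $\frac1n\sum_jv_j$ tend in probability to
$$\sigma_P^2+\sigma_Q^2\qquad\text{and}\qquad\frac{(\alpha-\beta)^2\sigma_P^2+\alpha^2\sigma_Q^2}{(2-\alpha)^2}.$$
By (3.2), w.h.p.
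$$\tfrac1n\log|\det(I-\mathcal T_s)|\ge\log(\alpha(2-\alpha))+c. \tag{3.3}$$

By Lemma 2.1(b), and Lemma 2.3 applied to diagonal entries, $\frac1n\operatorname{tr}\mathcal T_s^k\to(1-\alpha)^{2k}$ in probability for each fixed $k$. For $|\lambda|\le1$ and $0<t<1$ we have $|1-\lambda|\le\frac2{1+t}|1-t\lambda|$. So on the event $\rho(\mathcal T_s)\le1$,
$$\tfrac1n\log|\det(I-\mathcal T_s)|\le\log\frac2{1+t}-\sum_{k\ge1}\frac{t^k}{k}\,\frac{\operatorname{tr}\mathcal T_s^k}{n}.$$
On this event the normalized traces are bounded by one. The right side therefore differs from $\log\frac2{1+t}+\log(1-t(1-\alpha)^2)$ by a quantity tending to zero in probability. For $t$ near $1$ this contradicts (3.3). Hence $\mathbb P(\rho(\mathcal T_s)\le1)\to0$.

Under either additional hypothesis, the determinant of each matrix $(1-\alpha)I-\beta L_t+\alpha J_s$ is a nonzero polynomial in the underlying Gaussian variables. Almost surely all affine pieces of the iteration are then nonsingular, so preimages of null sets are null. A sequence converging to an unstable solution eventually lies in its stable affine subspace, which is proper. Since there are finitely many solutions, the last assertion follows. □

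**Remark 3.1.** In the Gaussian case, $\rho(V)\to\sigma^2:=\sigma_P^2+\sigma_Q^2$. Theorems 2.2 and 3.2 thus give the threshold $\sigma=1$ throughout $0<\alpha\le1$, $0\le\beta\le1$. If $\beta=0$ or $A+B=2I$, the second inequality in (3.2) reads $\alpha>2/(1+\sigma)$. So the bound on $\alpha$ in (2.11) cannot be improved in terms of $\sigma$ either.

**Corollary 3.1.** *In Assumption 2.1, let $B=I$ and $a_{ij}\sim N(0,\tau^2/n)$ for $i\ne j$, with $\tau>0$ fixed. Take $\Omega=I$. Then w.h.p.:*

(1) *if $\tau<\sqrt2$, the LCP has exactly one solution, and the TMGS method converges to it at a linear rate independent of $n$;*

(2) *if $\tau>\sqrt2$, every solution is unstable for the TMGS method;*

(3) *if $\tau>1$, the matrix $A$ has a negative principal minor.*

**Proof.** Here $\sigma^2=\tau^2/2$, so (1) and (2) follow from Theorems 2.2 and 3.2.

For (3), let $A_m$ be the leading principal submatrix of order $m$, which is almost surely nonsingular. By the Schur complement formula, $\det A_m/\det A_{m-1}=1-\zeta_m$, where $\zeta_m$ is symmetrically distributed given $A_{m-1}$. By (3.1), w.h.p. $|\zeta_m|\le n^6$ for all $m$.

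Let $\lambda=1/\log_2(1+n^6)$. For $|\zeta|\le n^6$ we have $(1+\zeta)_+^\lambda+(1-\zeta)_+^\lambda\le2$. This follows from concavity when $|\zeta|\le1$, and from the choice of $\lambda$ otherwise. Successive conditioning gives
$$\mathbb E\prod_m(1-\zeta_m)_+^\lambda\,\mathbf 1_{\{|\zeta_m|\le n^6\}}\le1.$$
If all leading minors are positive then, outside an event of vanishing probability, the product equals $(\det A)^\lambda$, which is at least $\exp(c\lambda n)$ by Lemma 3.1. By Markov's inequality, this has probability tending to zero. □

**Remark 3.2.** For $1<\tau<\sqrt2$, the matrix $A$ is w.h.p. not a $P_0$-matrix. No theorem that guarantees unique solvability for all $q$ can apply to it [9], and neither can the interior point theory for sufficient matrices [16]. Nevertheless, for Gaussian $q$ the TMGS method reaches error $\varepsilon\sqrt n$ in $O(n^2\log(2/\varepsilon))$ operations w.h.p.

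**Remark 3.3.** The proofs of Theorems 2.2 and 3.1 remain valid with $L_t=L$ for all $t$, so both theorems hold for the one-step modulus-based AOR method of [18]. The results do not cover sparse matrices with entries much larger than $n^{-1/2}$, or right-hand sides with nonzero mean.

## References

[1] I. Akjouj, W. Hachem, M. Maïda and J. Najim, *Equilibria of large random Lotka–Volterra systems with vanishing species: a mathematical approach*, Journal of Mathematical Biology, 2024, 89.

[2] Z. D. Bai and Y. Q. Yin, *Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang*, Probability Theory and Related Fields, 1986, 73, 555–569.

[3] Z.-Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numerical Linear Algebra with Applications, 2010, 17, 917–933.

[4] M. Bayati, M. Lelarge and A. Montanari, *Universality in polytope phase transitions and message passing algorithms*, Annals of Applied Probability, 2015, 25, 753–822.

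[5] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[6] G. Bunin, *Ecological communities with Lotka–Volterra dynamics*, Physical Review E, 2017, 95, 042414.

[7] M. Celentano, Z. Fan and S. Mei, *Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization*, Annals of Statistics, 2023, 51, 519–546.

[8] M. Clenet, F. Massol and J. Najim, *Equilibrium and surviving species in a large Lotka–Volterra system of differential equations*, Journal of Mathematical Biology, 2023, 87.

[9] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic, San Diego, 1992.

[10] Z. Füredi and J. Komlós, *The eigenvalues of random symmetric matrices*, Combinatorica, 1981, 1, 233–241.

[11] Y. V. Fyodorov and B. A. Khoruzhenko, *Nonlinear analogue of the May–Wigner instability transition*, Proceedings of the National Academy of Sciences, 2016, 113, 6827–6832.

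[12] J. Kadmon and H. Sompolinsky, *Transition to chaos in random neuronal networks*, Physical Review X, 2015, 5, 041030.

[13] B. Kumar, A. K. S. Sengar and Deepmala, *Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review*, arXiv:2611.23948, 2026.

[14] R. Latała, *Some estimates of norms of random matrices*, Proceedings of the American Mathematical Society, 2005, 133, 1273–1282.

[15] C. Li and S. Wu, *On the two-step modulus-based matrix splitting iteration method for horizontal linear complementarity problems*, published online, September 2025.

[16] H. Ma, L. A. Végh and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[17] J. H. May and R. L. Smith, *Random polytopes: their definition, generation and aggregate properties*, Mathematical Programming, 1982, 24, 39–54.

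[18] F. Mezzadri and E. Galligani, *Modulus-based matrix splitting methods for horizontal linear complementarity problems*, Numerical Algorithms, 2020, 83, 201–219.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.

[20] J. G. Wendel, *A problem in geometric probability*, Mathematica Scandinavica, 1962, 11, 109–111.

[21] H. Zheng and S. Vong, *A two-step modulus-based matrix splitting iteration method for horizontal linear complementarity problems*, Numerical Algorithms, 2021, 86, 1791–1810.
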